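# A short proof that random Voronoi tesselations in $\mathbb{R}^r$ are moderated

Claude

*Autonomous unpublished manuscript*

## 1 The problem

**1A Background** Draw points independently from a probability measure $\mu$ on $\mathbb{R}^r$, and estimate a measurable function $f$ at each $x$ by its value at the nearest of the first $n$ points. J. Mycielski asked whether, for Radon $\mu$, these estimates almost surely converge to $f$ in measure. This is Problem GO of Fremlin 10.

The main theorem of that paper (5B) says that Lebesgue measure on $[0,1]^r$ has 'moderated Voronoi tesselations', and that Mycielski's question has a positive answer for it. A separate argument (3A-3B) treats measures on $\mathbb{R}$.

I give one short proof of both results (Theorem 2C). It shows that every topological probability measure on a subset of $\mathbb{R}^r$ has moderated tesselations, and it answers Mycielski's question for every Radon probability measure on $\mathbb{R}^r$. The idea is that any $k$ tiles, with their centres removed, lie in a set which is determined by $O(k)$ sample points and contains no sample point. When $k/n$ is small, there are too few such sets for a large one to be likely to occur. In §3 the same estimate gives the $L^1$-convergence theorem of Fremlin 10, 7I, with $p>1$ in place of $p>2$.

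**1B Definitions** The terminology is that of Fremlin 10. Fix $r\ge1$ and a norm on $\mathbb{R}^r$, for instance the Euclidean norm. Throughout, $X$ is a subset of $\mathbb{R}^r$ and $\mu$ is a **topological probability measure** on $X$, that is, one whose domain $\Sigma$ contains the Borel subsets of $X$. Write $\lambda$ for the product measure on $\Omega=X^{\mathbb{N}}$. An integer $n$ is identified with $\{0,\dots,n-1\}$, so that $\omega[n]=\{\omega(i):i<n\}$.

(a) For $\omega\in\Omega$, $n\ge1$ and $x\in X$, let $\pi_{\omega n}(x)$ be the nearest to $x$ of $\omega(0),\dots,\omega(n-1)$, ties going to the least index. The **tile** and the **punctured tile** of $z\in\omega[n]$ are
$$V(\omega{\restriction}n,z)=\{x:\pi_{\omega n}(x)=z\},\qquad V'(\omega{\restriction}n,z)=V(\omega{\restriction}n,z)\setminus\{z\}.$$
For $f:X\to\mathbb{R}$, put $F(\omega{\restriction}n,f)=f\circ\pi_{\omega n}$.

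(b) $\mu$ has **moderated Voronoi tesselations** if to each $\epsilon>0$ there corresponds an $M$ with
$$\sum_{n=1}^\infty\lambda\Bigl\{\omega:\mu\Bigl(\bigcup\{V'(\omega{\restriction}n,z):z\in\omega[n],\ \mu V'(\omega{\restriction}n,z)\ge\tfrac Mn\}\Bigr)\ge\epsilon\Bigr\}<\infty.$$

(c) $\mu$ is **Mycielski-regular** if each $\Sigma$-measurable $f:X\to\mathbb{R}$ satisfies
$$\lim_{n\to\infty}\int\min(1,|F(\omega{\restriction}n,f)-f|)\,d\mu=0\quad\text{for }\lambda\text{-almost every }\omega.$$

(d) $\mu$ is **almost a Borel measure** if each member of $\Sigma$ differs from some Borel set by a negligible set. Borel measures and their completions have this property, and so in particular do Radon measures and Lebesgue measure.

**1C Example** Corollary 3B of Fremlin 10 asserts Mycielski-regularity for all topological probability measures on $\mathbb{R}$. As Proposition 2L there indicates, it must be read with the hypothesis 1Bd. To see this, let $\mu_L$ be the uniform distribution on $[0,1]$, and let $A\subseteq[0,1]$ have inner measure $0$ and outer measure $1$. The formula
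$$\mu\bigl((E\cap A)\cup(E'\setminus A)\bigr)=\tfrac12(\mu_LE+\mu_LE'),\qquad E,\ E'\subseteq\mathbb{R}\text{ Borel},$$
defines a topological probability measure on $\mathbb{R}$ with $\mu(A\triangle H)=\frac12$ for every Borel set $H$. Each $F(\omega{\restriction}n,\chi A)$ is the indicator function of a Borel set, so these functions never converge in measure to $\chi A$. Theorem 2C shows that 1Bd is exactly the condition required.

**1D Standard facts** From measure theory, §2 uses Fubini's theorem, dominated convergence, the Borel-Cantelli lemma, the strong law of large numbers and Lusin's theorem.

(a) Lusin's theorem is needed in the following form. *If $\mu$ is almost a Borel measure, $f:X\to\mathbb{R}$ is $\Sigma$-measurable and $\delta>0$, there is a $K\in\Sigma$ such that $\mu(X\setminus K)<\delta$ and $f{\restriction}K$ is continuous.* For Borel $f$ this is the usual theorem for a finite Borel measure on a metric space. In general, approximation by simple functions gives a Borel $g$ equal to $f$ almost everywhere, and we intersect the set obtained for $g$ with $\{x:f(x)=g(x)\}$.

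(b) The tiles, and the sets $W_{IJ}(\omega)$ of 2B, are sections of Borel subsets of $\Omega\times X$. Both factors are separable and metrizable, so by Fubini's theorem the measures of such sections are Borel functions of $\omega$. Thus the events estimated below are measurable.

## 2 The main theorem

**2A Lemma** (see Stone 77, Yao 82) There is an integer $c\ge1$, depending only on $r$ and the norm, with the following property. If $S\subseteq\mathbb{R}^r$ is finite and $z\in S$, there is a $T\subseteq S$ with $\#(T)<c$ such that every point of $S\setminus\{z\}$ is strictly closer to some point of $T$ than to $z$.

**proof** The unit sphere is compact, so it can be partitioned into finitely many sets, say $c-1$, of diameter less than $1$. We may suppose that $z=0$. Classify the points $x\in S\setminus\{0\}$ according to which of these sets contains $x/\|x\|$, and form $T$ by taking a point of least norm from each non-empty class. If $y$ is the point taken from the class of $x$, then
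$$\|x-y\|\le(\|x\|-\|y\|)+\|y\|\,\Bigl\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Bigr\|<\|x\|.$$

**2B Lemma** For $n\ge1$ and real $k\ge0$, let $s_{nk}(\omega)$ be the greatest measure of a union of at most $k$ of the punctured tiles $V'(\omega{\restriction}n,z)$. Then, for $0<\epsilon\le1$,
$$\lambda\{\omega:s_{nk}(\omega)\ge\epsilon\}\le\Bigl(\frac{4e}{\epsilon}\Bigr)^{ck}e^{-\epsilon n/2}.$$

**proof** Let $\mathcal{Q}$ be the set of pairs $(I,J)$ with $I\subseteq J\subseteq n$ and $\#(J)\le ck$. For such a pair, set
$$W_{IJ}(\omega)=\bigcup_{i\in I}\{x\in X:0<\|x-\omega(i)\|\le\|x-\omega(j)\|\text{ for every }j\in J\},$$
$$A_{IJ}=\{\omega:\mu W_{IJ}(\omega)\ge\epsilon,\ W_{IJ}(\omega)\cap\omega[n]=\emptyset\}.$$

(a) *If $s_{nk}(\omega)\ge\epsilon$, then $\omega$ belongs to some $A_{IJ}$.* Choose $I\subseteq n$, with $\#(I)\le k$, such that $\bigcup_{i\in I}V'(\omega{\restriction}n,\omega(i))$ has measure at least $\epsilon$. For each $i\in I$ apply 2A with $S=\omega[n]$ and $z=\omega(i)$. Form $J$ by adding to $I$ one index for each point of the resulting sets $T$. Then $(I,J)\in\mathcal{Q}$.

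The set $W_{IJ}(\omega)$ includes the chosen punctured tiles, so has measure at least $\epsilon$. If $x\in\omega[n]$ and $i\in I$, then either $x=\omega(i)$ or $\|x-\omega(j)\|<\|x-\omega(i)\|$ for some $j\in J$. So $W_{IJ}(\omega)$ does not meet $\omega[n]$.

(b) *Each $A_{IJ}$ is small.* Fix the coordinates $\omega(j)$ for $j\in J$. These determine $W_{IJ}(\omega)$. If this set has measure at least $\epsilon$, each of the other $n-\#(J)$ points, independently, avoids it with probability at most $1-\epsilon$. By Fubini's theorem,
$$\lambda A_{IJ}\le(1-\epsilon)^{n-\#(J)}\le e^{ck-\epsilon n}.$$

(c) *There are few pairs.* With $t=\epsilon/4<1$,
$$t^{ck}\#(\mathcal{Q})\le\sum_{I\subseteq J\subseteq n}t^{\#(J)}=(1+2t)^n\le e^{\epsilon n/2}.$$
So the union of the $A_{IJ}$ has measure at most $t^{-ck}e^{\epsilon n/2}e^{ck-\epsilon n}$, which is the stated bound.

**2C Theorem** Let $\mu$ be a topological probability measure on a set $X\subseteq\mathbb{R}^r$.

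(a) $\mu$ has moderated Voronoi tesselations.

(b) $\mu$ is Mycielski-regular if and only if it is almost a Borel measure.

**proof** Let $0<\epsilon\le1$, and set $M=\frac{4c}{\epsilon}\ln\frac{4e}{\epsilon}$. Taking $k=n/M$ in 2B gives
$$\lambda\{\omega:s_{n,n/M}(\omega)\ge\epsilon\}\le e^{-\epsilon n/4}\quad\text{for every }n\ge1.\tag{$*$}$$

(a) The punctured tiles are disjoint, so at most $n/M$ of them have measure $M/n$ or more. By $(*)$, the $n$th term of the series in 1Bb is at most $e^{-\epsilon n/4}$, and the series converges.

(b)(i) Suppose that $\mu$ is almost a Borel measure and that $f$ is $\Sigma$-measurable. By 1Da, choose $K\in\Sigma$ such that $f{\restriction}K$ is continuous and $\mu(X\setminus K)<1/M\le\epsilon$. Almost every $\omega$ has the following properties:

($\alpha$) $s_{n,n/M}(\omega)<\epsilon$ for all large $n$;

($\beta$) $\#(\{i<n:\omega(i)\notin K\})\le n/M$ for all large $n$;

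($\gamma$) $\pi_{\omega n}(x)\to x$ for $\mu$-almost every $x$.

Here ($\alpha$) follows from $(*)$ and the Borel-Cantelli lemma, and ($\beta$) from the strong law. For ($\gamma$), take a countable base for the topology of $X$. Almost every $\omega$ visits all its non-negligible members, and almost every $x$ lies in none of its negligible members.

Fix such an $\omega$, and put $K_n=\{x\in K:\pi_{\omega n}(x)\in K\}$. Each point of $K\setminus K_n$ lies in the punctured tile of some $\omega(i)\notin K$. So ($\alpha$) and ($\beta$) give $\mu(X\setminus K_n)\le2\epsilon$ for all large $n$. By ($\gamma$) and the continuity of $f{\restriction}K$,
$$\chi K_n\times|f\circ\pi_{\omega n}-f|\to0\quad\mu\text{-almost everywhere}.$$
Dominated convergence now yields
$$\limsup_{n\to\infty}\int\min(1,|F(\omega{\restriction}n,f)-f|)\,d\mu\le2\epsilon.$$
Letting $\epsilon$ run through a sequence tending to $0$, we see that $\mu$ is Mycielski-regular.

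(ii) (Fremlin 10, 2La) Conversely, suppose that $\mu$ is Mycielski-regular and $E\in\Sigma$. For some $\omega$, a subsequence of the Borel functions $F(\omega{\restriction}n,\chi E)$ converges to $\chi E$ almost everywhere. The set on which this subsequence converges to $1$ is Borel, and differs from $E$ by a negligible set.

**2D Corollary** Lebesgue measure on $[0,1]^r$, and every Radon probability measure on $\mathbb{R}^r$, have moderated Voronoi tesselations and are Mycielski-regular.

**proof** These are almost Borel measures, so both parts of 2C apply.

**2E Remarks** (a) The first case of 2D is Theorem 5B of Fremlin 10, and the second answers Problems 1A and 8A there. Taking $X=\mathbb{R}$ in 2C gives Theorem 3A of that paper, and its Corollary 3B with the necessary proviso explained in 1C.

(b) The ingredients have the following sources. Cones as in 2A are a standard tool for nearest-neighbour rules (Stone 77), and selecting the nearest point in each cone is the construction of Yao 82. Parts (b) and (c) of the proof of 2B are the sample-compression argument of Littlestone & Warmuth 86. Compression has been used to analyse modified nearest-neighbour rules which retain only part of the sample (Hanneke, Kontorovich, Sabato & Weiss 21). Here it is applied to a set enclosing a few tiles of the full tesselation. The use of Lusin's theorem and the strong law in 2Cb is a shortened form of Fremlin 10, 2G and 2J.

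(c) Fremlin's proofs also take a union bound over regions containing no sample point, but build the regions from pieces fixed in advance. On the cube this requires a grid and a comparison of volumes, which depend on the measure being Lebesgue measure. On the line it requires quantile intervals and a case analysis to allow for atoms. In 2B the sample supplies the regions, and the measure of a ball, cube or interval is never estimated. This is why one argument serves for all measures, with no special treatment of atoms or ties. The zero-one law and the submeasure of Fremlin 10, 2E-2G are not needed either.

(d) There is other work on the convergence in 2Cb. Bass 12 proves Mycielski-regularity for certain self-similar measures. Penrose 07, §5.1, answering a question of Khmaladze & Toronjadze 01, proves almost sure convergence for indicator functions and suitable densities on the cube, by way of a general strong law for stabilizing functionals. For $k$-nearest-neighbour rules with $k\to\infty$, almost sure convergence is usually proved by combining a geometric bound on measures with a concentration inequality, with ties excluded or broken at random; see Kumari & Pestov 24.

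For an indicator function $f$, the integral in 1Bc is the conditional error probability of the nearest-neighbour classifier with noiseless labels. Its convergence, with noise allowed, is studied under various hypotheses in Wagner 71, Fritz 75 and Bai 85. I have not checked the exact scope of these three papers, and they may well yield the answer to Mycielski's question, at least for atomless measures. I therefore claim no priority for that answer. The contribution here is the proof through 2B.

## 3 $L^1$-convergence

Lemma 2B controls the $k$th largest punctured tile for all $k$ at once, and this is enough to handle unbounded functions. The next theorem is obtained in Fremlin 10, 7C-7I for Lebesgue measure on $]0,1[$ and $p>2$.

**3A Theorem** Let $\mu$ be a topological probability measure on $X\subseteq\mathbb{R}^r$ which is almost a Borel measure. If $1<p<\infty$, $f:X\to\mathbb{R}$ is $\Sigma$-measurable and $\int|f|^pd\mu<\infty$, then
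$$\lim_{n\to\infty}\int|F(\omega{\restriction}n,f)-f|\,d\mu=0$$
for $\lambda$-almost every $\omega$.

**proof** (a) Put $\alpha=2c+6$, and $\epsilon_{nk}=\frac{\alpha k}{n}\ln\frac{en}{k}$ for integers $1\le k\le n$. Then
$$\lambda\{\omega:s_{nk}(\omega)\ge\epsilon_{nk}\}\le\Bigl(\frac{en}{k}\Bigr)^{ck-\alpha k/2}=\Bigl(\frac{en}{k}\Bigr)^{-3k}\le\frac1{n^3}.$$
The first inequality is trivial if $\epsilon_{nk}>1$, and otherwise follows from 2B because $4e/\epsilon_{nk}\le en/k$. The last holds because $(en/k)^k$ increases with $k$ on $[1,n]$.

Summing over $k$ and $n$, we find that for almost every $\omega$ and all large $n$ we have $s_{nk}(\omega)<\epsilon_{nk}$ whenever $1\le k\le n$. For such $\omega$ and $n$, the $k$th largest punctured tile has measure at most $\frac1ks_{nk}(\omega)\le\frac\alpha n\ln\frac{en}{k}$. Writing $q=p/(p-1)$, it follows that
$$\Bigl(\frac1n\sum_{z\in\omega[n]}\bigl(n\,\mu V'(\omega{\restriction}n,z)\bigr)^q\Bigr)^{1/q}\le\beta,\quad\text{where }\beta=\alpha\Bigl(\int_0^1\bigl(\ln\tfrac et\bigr)^qdt\Bigr)^{1/q}<\infty.$$

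(b) Let $g\ge0$ be $\Sigma$-measurable, with $\|g\|_p<\infty$. For $\omega$ and $n$ as in (a), Hölder's inequality gives
$$\begin{aligned}\int F(\omega{\restriction}n,g)\,d\mu&=\sum_{z\in\omega[n]}g(z)\bigl(\mu\{z\}+\mu V'(\omega{\restriction}n,z)\bigr)\\&\le\int g\,d\mu+\beta\Bigl(\frac1n\sum_{i<n}g(\omega(i))^p\Bigr)^{1/p}.\end{aligned}$$
By the strong law, $\limsup_{n\to\infty}\int F(\omega{\restriction}n,g)\,d\mu\le(1+\beta)\|g\|_p$ for almost every $\omega$.

(c) For $m\in\mathbb{N}$ set $f_m=\max(-m,\min(f,m))$ and $g_m=|f-f_m|$. Then
$$|F(\omega{\restriction}n,f)-f|\le F(\omega{\restriction}n,g_m)+|F(\omega{\restriction}n,f_m)-f_m|+g_m.$$
The middle term is bounded by $2m$, and by 2Cb it tends to $0$ in measure for almost every $\omega$. So (b) shows that, for almost every $\omega$,
$$\limsup_{n\to\infty}\int|F(\omega{\restriction}n,f)-f|\,d\mu\le(2+\beta)\|g_m\|_p\quad\text{for every }m.$$
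Since $\|g_m\|_p\to0$, the result follows.

## 4 A problem

**4A** Does Theorem 3A hold for $p=1$? (Compare Fremlin 10, 8F.) The argument above does not decide this, since $\beta\to\infty$ as $p\downarrow1$.

## References

Bai Z.D. [85] 'Exponential bound for error probability in NN-discrimination', Technical Report 85-15, Center for Multivariate Analysis, University of Pittsburgh, 1985.

Bass J.J. [12] 'Mycielski-regular measures', Real Analysis Exchange 37 (2011/12) 363-374.

Fremlin D.H. [10] 'Problem GO', note, version of 30.10.10; www1.essex.ac.uk/maths/people/Fremlin/probGO.pdf.

Fritz J. [75] 'Distribution-free exponential error bound for nearest neighbor pattern classification', IEEE Trans. Information Theory 21 (1975) 552-557.

Hanneke S., Kontorovich A., Sabato S. & Weiss R. [21] 'Universal Bayes consistency in metric spaces', Annals of Statistics 49 (2021) 2129-2150; arXiv:1906.09855.

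Khmaladze E. & Toronjadze N. [01] 'On the almost sure coverage property of Voronoi tessellation: the $\mathbb{R}^1$ case', Advances in Applied Probability 33 (2001) 756-764.

Kumari S. & Pestov V.G. [24] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II', arXiv:2305.17282, version of March 2024.

Littlestone N. & Warmuth M.K. [86] 'Relating data compression and learnability', technical report, University of California, Santa Cruz, 1986.

Penrose M.D. [07] 'Laws of large numbers in stochastic geometry with statistical applications', Bernoulli 13 (2007) 1124-1150.

Stone C.J. [77] 'Consistent nonparametric regression', Annals of Statistics 5 (1977) 595-620.

Wagner T.J. [71] 'Convergence of the nearest neighbor rule', IEEE Trans. Information Theory 17 (1971) 566-571.

Yao A.C. [82] 'On constructing minimum spanning trees in $k$-dimensional spaces and related problems', SIAM J. Computing 11 (1982) 721-736.
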